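# Distributed Sparse Identification with Finite Total Communication: A Necessary and Sufficient Cooperative Excitation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a sensor network that identifies the zero elements of a sparse parameter in finite time can also stop communicating in finite time. For arbitrary deterministic regressors and Gaussian noise, this is possible exactly when the smallest eigenvalue of the sum of the local Schur complements of the information matrices diverges. Otherwise, every convergent protocol communicates forever at almost every parameter with the given support, even with real-valued messages. The positive result is achieved by an event-triggered algorithm that needs no knowledge of the sparsity. The algorithm also applies to stochastic feedback systems with martingale difference noise and non-persistent excitation. When communication cannot stop, we determine the least number of rounds needed for a prescribed detection accuracy, including the leading constant. The lower bounds use the multidimensional Szemerédi theorem. Examples exhibit a sharp sparsity threshold for sensors in general position.

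## 1. Introduction

In a wireless sensor network, a single node often observes too little to determine the parameter of interest, so the nodes must exchange information. Transmission consumes much of their energy. It is therefore important to know how much communication an identification task requires over the lifetime of the network.

For sparse systems, a basic task is to find the zero elements of the parameter. Zhao, Yin and Bai (2020) showed that one sensor can do this with finitely many observations in a stochastic feedback system. Wang and Zhu (2024) obtained the same conclusion by thresholding, under the weaker excitation condition of Lai and Wei (1982). Gan and Liu (2022) established finite-time set convergence over a network in which no individual sensor is sufficiently excited. Their sensors continue to exchange vectors and matrices at every step, although the estimated set eventually stops changing.

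Several lines of work reduce communication in related problems. He et al. (2022) and Ke et al. (2024) constructed consistent distributed estimators whose communication rates tend to zero, which still permits infinitely many transmissions. For finitely many hypotheses, Mitra et al. (2021) gave a rule under which upstream broadcasts on certain trees eventually cease. Barghi et al. (2021) and Fonseca and Nadler (2023) recovered the support with short messages, with high probability at a fixed sample size. In geometric monitoring, nodes remain quiet while local constraints hold (Sharfman et al., 2007), and Gabel et al. (2015) used this idea to track a least squares model within a prescribed tolerance. Eventual silence has also been studied for discrete, noiseless tasks (Dolev et al., 1999).

These results leave a natural question about the setting of Gan and Liu: *can the network identify the zero elements almost surely and then stay silent forever?* It cannot simply freeze its decision, since finitely many noisy observations never exclude a small nonzero coefficient. Silence is safe only if a wrong decision would eventually be noticed by some sensor acting alone. To our knowledge, this question has not been studied. Our contributions are as follows.

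- We propose an event-triggered algorithm that achieves set convergence for feedback systems under the cooperative Lai–Wei condition. If the locally estimable subspaces satisfy a splitting condition, it transmits finitely many bits in total. This can happen even when no sensor can estimate any single coordinate.
- We prove that splitting is necessary for every protocol, when the noise is Gaussian and any feedback is local. For deterministic regressors this gives an exact criterion, with no assumption on growth rates.
- Under persistent excitation, we find the asymptotically optimal number of rounds when splitting fails. Detecting coefficients of size $t^{-\gamma}$ by time $t$ takes $(1+o(1))\log\log t/\log(1/(2\gamma))$ rounds. Detecting coefficients of size $\sqrt{\log t/t}$ takes $(1+o(1))\log t/\log\log t$ rounds.

Section 2 formulates the problem and Section 3 states the results. Section 4 contains the proofs, Section 5 gives examples, and Section 6 concludes.

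## 2. Problem formulation

### 2.1 Basic notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^TAx$. The standard basis vectors are $e_l$, and $[m]=\{1,\dots,m\}$.

For $x\in\mathbb R^m$, let $S(x)$ be its support and $H(x)$ the index set of its zero elements. Let $|x|_{\min}$ be the smallest modulus of a nonzero element, with $|0|_{\min}=\infty$. Given $S\subset[m]$, we put $H=[m]\setminus S$ and $E_S=\operatorname{span}\{e_l:l\in S\}$. Subscripts such as $x_H$ and $A_{HS}$ denote subvectors and submatrices.

### 2.2 Graph and communication model

The $n$ sensors are the nodes of an undirected graph $\mathcal G$ of diameter $D_{\mathcal G}$. After taking their observations at time $t$, they may carry out finitely many steps of message exchange along the edges. Sensor $i$ then outputs a set $H_{t,i}\subset[m]$.

A *protocol* specifies each sensor's messages and outputs as measurable functions of its own data, the messages it has received, and a common random seed. The law of the seed does not depend on the parameter. We call time $t$ a *round* if at least one message is sent at that time. The number of rounds up to time $t$ is $N_t$, and $N_\infty=\lim_tN_t$.

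Our lower bounds allow arbitrary messages. Our algorithm uses only finite bit strings.

### 2.3 Observation model

Sensor $i$ observes $\varphi_{t,i}\in\mathbb R^m$ and
$$
y_{t+1,i}=\varphi_{t,i}^T\theta+w_{t+1,i},\qquad t\ge0,
$$
where $\theta\in\mathbb R^m$ is unknown. Put $S^*=S(\theta)$ and $H^*=H(\theta)$. Without communicating, sensor $i$ can compute
$$
R_{t,i}=I+\sum_{s<t}\varphi_{s,i}\varphi_{s,i}^T,\qquad P_{t,i}=R_{t,i}^{-1},\qquad r_{t,i}=3+\sum_{s<t}\|\varphi_{s,i}\|^2,
$$
$$
\psi_{t,i}=\sum_{s<t}\varphi_{s,i}y_{s+1,i},\qquad \theta_{t,i}=P_{t,i}\psi_{t,i}.
$$
For the whole network, set $r_t=\sum_ir_{t,i}$ and $\lambda_t=\lambda_{\min}(\sum_iR_{t,i})$.

A protocol is *set convergent* if, for every $\theta\in\mathbb R^m$, almost surely $H_{t,i}=H^*$ for all $i$ and all large $t$. We seek the supports at which such a protocol can have $N_\infty<\infty$. The sensors are not required to know when the last round has occurred.

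## 3. The main results

### 3.1 Set convergence with finite communication

In the following definition, $V_i$ represents the vectors $v$ for which sensor $i$ can estimate $v^T\theta$ on its own.

**Definition 1.** Subspaces $V_1,\dots,V_n$ of $\mathbb R^m$ *split* $S$ if
$$
\sum_{i=1}^nV_i=\mathbb R^m\qquad\text{and}\qquad\sum_{i=1}^n(V_i\cap E_H)=E_H. \tag{1}
$$

The first equality is the usual cooperative excitation requirement. The second says that $\theta_H=0$ is equivalent to a system of linear equations, each of which can be checked by one sensor.

The sensors need not know these subspaces. The algorithm below searches for a suitable decomposition of the identity matrix among them. Its design quantities are checking times $t_1<t_2<\cdots$, positive tolerances $\epsilon_k\to0$, local radii $\rho_{k,i}$, and common thresholds $\alpha_k$.

**Algorithm 1.** All sensors store the same vector $b$ and the same matrices $W_1,\dots,W_n$, with $\sum_iW_i=I$. Initially $b=0$ and $W_i=I/n$. The output is always $H_{t,i}=H(b)$. At time $t_k$, perform the following steps.

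**Step 1 (local test).** Let $S=S(b)$ and $H=H(b)$. Sensor $i$ forms the ellipsoid
$$
\mathcal C_{k,i}=\{\beta:\|\beta-\theta_{t_k,i}\|^2_{R_{t_k,i}}\le\rho_{k,i}\}.
$$
Let $\mathcal L_{k,i}$ be the set of $m\times m$ matrices $L$ with $L_{HS}=0$ and
$$
\|(L\beta)_H\|\le\epsilon_k,\qquad \|L(\beta-b)\|\le\frac{|b|_{\min}}{4n}\qquad\text{for all }\beta\in\mathcal C_{k,i}. \tag{2}
$$
This set is closed and convex, and it contains $0$. The sensor computes the Frobenius projection $L_i$ of $W_i$ onto it, and raises an alarm if $\|W_i-L_i\|_F>1/(2n)$. If no sensor raises an alarm, nothing is sent or changed.

**Step 2 (exchange).** An alarm is relayed through the graph. Every sensor then floods the network with rational approximations $\hat R_i=\hat R_i^T$, $\hat\psi_i$ and $\hat L_i$ satisfying
$$
\|\hat R_i-R_{t_k,i}\|\le\tfrac12,\qquad\|\hat\psi_i-\psi_{t_k,i}\|\le\tfrac12,\qquad\|\hat L_i-L_i\|_F\le k^{-2}.
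$$

**Step 3 (update).** After an exchange, every sensor computes $\hat R=\sum_i\hat R_i$ and $\hat\theta=\hat R^{-1}\sum_i\hat\psi_i$, and sets
$$
b(l)=\hat\theta(l)\,\mathbf 1\{|\hat\theta(l)|>\alpha_k\},\qquad W_i=\hat L_i+\frac1n\Big(I-\sum_j\hat L_j\Big). \tag{3}
$$

The pattern of local tests followed by synchronization comes from geometric monitoring, and the thresholding follows Wang and Zhu (2024). The update of $W_i$ is a relaxation step in the spirit of Motzkin and Schoenberg (1954).

**Assumption 1.** $\mathcal G$ is connected.

**Assumption 2.** For some filtration $\{\mathcal F_t\}$, each $\varphi_{t,i}$ is $\mathcal F_t$-measurable and each $\{w_{t,i},\mathcal F_t\}$ is a martingale difference sequence. For some $\kappa>2$, $\sup_t\mathbb E[|w_{t+1,i}|^\kappa\mid\mathcal F_t]<\infty$ almost surely.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Choose any positive deterministic sequence $\epsilon_t\to0$, and run Algorithm 1 with*
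$$
t_k=k,\qquad \rho_{t,i}=\frac{\log r_{t,i}}{\epsilon_t},\qquad \alpha_t=\left(\frac{\log(3+\operatorname{tr}\hat R)}{\lambda_{\min}(\hat R)}\right)^{1/4}.
$$
*Define the possibly random subspaces*
$$
V_i^\epsilon=\{v:\ (v^TP_{t,i}v)\log r_{t,i}=o(\epsilon_t^3)\}.
$$
*The following statements hold on almost every sample path.*

1. *If $N_\infty<\infty$, the final output is $H^*$.*
2. *If $\log r_t=o(\lambda_t)$, then $H_{t,i}=H^*$ for all $i$ and all large $t$.*
3. *If $\log r_t=o(\lambda_t)$ and $V_1^\epsilon,\dots,V_n^\epsilon$ split $S^*$, the network transmits only finitely many bits.*

We prove Theorem 1 in Subsection 4.1.

**Remark 1.** The first statement needs no excitation: the algorithm never settles silently on a wrong set. The condition in the second is weaker than the condition $(r_t/\lambda_t)\sqrt{\log r_t/\lambda_t}\to0$ used, up to network delay, by Gan and Liu (2022). In the third, $\epsilon_t$ may decrease arbitrarily slowly, so $V_i^\epsilon$ is defined by a directional Lai–Wei condition with an arbitrarily small prescribed margin.

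**Remark 2.** Suppose also that $\log r_{t,i}=o(\lambda_{\min}((R_{t,i})_{S^*S^*}))$. After set convergence, local least squares on the coordinates in $S(b)$ is consistent by Lemma 1 below. In case 3, sensor $i$ thus identifies the entire parameter after receiving finitely many bits.

**Remark 3.** If each hop takes one sampling period, use $t_k=(2D_{\mathcal G}+1)k$. Each exchange then ends before the next check, and the proof is unchanged.

### 3.2 Necessity of the splitting condition

For a converse, the sensors must not be able to signal to one another through the plant.

**Assumption 3.**

(a) The $w_{t,i}$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$, and are independent of the seed.

(b) Each $\varphi_{t,i}$ is a measurable function of the seed, of $y_{1,i},\dots,y_{t,i}$, and of the messages received by sensor $i$ up to time $t$. This function does not depend on $\theta$.

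(c) There are deterministic subspaces $V_i$ with $\sum_iV_i=\mathbb R^m$ and a constant $c_0$ such that $\sum_t\operatorname{dist}(\varphi_{t,i},V_i)^2\le c_0$ for all values of these arguments.

This assumption allows random inputs, local feedback, and inputs chosen by the protocol.

**Theorem 2.** *Let Assumption 3 hold, and suppose that $V_1,\dots,V_n$ do not split $S$. Then every set convergent protocol satisfies*
$$
\mathbb P_\theta(N_\infty=\infty)=1\qquad\text{for Lebesgue-almost every }\theta\in E_S.
$$

For deterministic regressors we obtain a complete characterization. Define the local Schur complements
$$
M^S_{t,i}=(R_{t,i})_{HH}-(R_{t,i})_{HS}\big((R_{t,i})_{SS}\big)^{-1}(R_{t,i})_{SH}.
$$

**Theorem 3.** *Let Assumptions 1 and 3(a) hold, and let the regressors be deterministic with $\lambda_t\to\infty$. Put $V_i=\{v:v^TP_{t,i}v\to0\}$. Algorithm 1 can be tuned, using only the regressors, so that it is set convergent and the following are equivalent for every nonempty proper subset $S$ of $[m]$.*

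*(a) Some set convergent protocol has $\mathbb P_\theta(N_\infty<\infty)>0$ on a subset of $E_S$ of positive measure.*

*(b) For every $\theta$ with support $S$, Algorithm 1 almost surely transmits finitely many bits.*

*(c) $\lambda_{\min}\big(\sum_iM^S_{t,i}\big)\to\infty$.*

*(d) $V_1,\dots,V_n$ split $S$.*

*For $S=\emptyset$ and $S=[m]$, statements (b) and (d) always hold.*

The proofs are in Subsections 4.2 and 4.3.

**Remark 4.** Cooperative excitation makes the *Schur complement of the sum* of the information matrices diverge. Finite communication requires the same of the *sum of their Schur complements*. In the latter, each sensor must eliminate the nonzero coefficients using its own data.

### 3.3 The optimal number of rounds

When splitting fails, rounds can be made rarer at the cost of detecting small coefficients later. We say that a protocol has *resolution* $\delta_t$ if, for every $B<\infty$,
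$$
\sup_{\|\theta\|\le B,\ |\theta|_{\min}\ge\delta_t}\mathbb P_\theta(H_{t,i}\ne H^*\text{ for some }i)\longrightarrow0.
$$

**Theorem 4.** *In the setting of Theorem 3, suppose that the regressors are bounded and that $v^TP_{t,i}v=O(1/t)$ for all $v\in V_i$. Let either*
$$
\delta_t=t^{-\gamma},\qquad\nu(t)=\frac{\log\log t}{\log(1/(2\gamma))}\qquad(0<\gamma<\tfrac12),
$$
*or*
$$
\delta_t=\frac{(\log t)^\mu}{\sqrt t},\qquad\nu(t)=\frac{\log t}{2\mu\log\log t}\qquad(\mu>0).
$$

1. *Algorithm 1 can be tuned to be set convergent, to have resolution $\delta_t$, and to satisfy $N_t\le(1+o(1))\nu(t)$ on every path. With the same tuning, $N_\infty<\infty$ almost surely whenever the $V_i$ split $S^*$.*
2. *Suppose that the $V_i$ do not split $S$, and draw $\theta$ from any probability density on $E_S$. For every protocol with resolution $\delta_t$ and every $\eta>0$,*
$$
\mathbb P\big(N_t\ge(1-\eta)\nu(t)\big)\longrightarrow1.
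$$

We prove Theorem 4 in Subsection 4.4.

**Remark 5.** At a given resolution there are only two regimes. Either finitely many rounds suffice, or the optimal number is asymptotic to $\nu(t)$. The leading constant does not depend on the graph, the dimension, the number of sensors or the noise level.

## 4. Proofs of the main results

We use two known results.

**Lemma 1** (Lai and Wei, 1982, Lemma 1). *Under Assumption 2, almost surely*
$$
\Big\|\sum_{s<t}\varphi_{s,i}w_{s+1,i}\Big\|^2_{P_{t,i}}=O(\log r_{t,i}).
$$

The term $I$ in $R_{t,i}$ is covered by prepending $m$ noiseless observations with regressors $e_1,\dots,e_m$.

**Lemma 2** (Furstenberg and Katznelson, 1978). *For every $p>0$ and $n\ge1$ there is an integer $J$ with the following property. Every subset of $[J]^n$ with at least $pJ^n$ elements contains $z,z+je_1,\dots,z+je_n$ for some $z$ and some integer $j\ge1$.*

### 4.1 Proof of Theorem 1

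Define
$$
Z_{k,i}=\|\theta_{t_k,i}-\theta\|_{R_{t_k,i}},\qquad
\Delta_k=\lambda_{t_k}^{-1/2}\Big(2\sum_iZ_{k,i}+n(1+\|\theta\|)\Big).
$$
Since $\theta_{t,i}-\theta=P_{t,i}(\sum_{s<t}\varphi_{s,i}w_{s+1,i}-\theta)$, we have
$$
Z_{k,i}\le\|\theta\|+\Big\|\sum_{s<t_k}\varphi_{s,i}w_{s+1,i}\Big\|_{P_{t_k,i}}. \tag{4}
$$
The next two lemmas are deterministic and apply to any tuning.

**Lemma 3.** *The output after the check at $t_k$ is $H^*$ in each of the following cases.*

*(a) There is no alarm, $Z_{k,i}^2\le\rho_{k,i}$ for all $i$, and $2n\epsilon_k<|\theta|_{\min}$.*

*(b) There is an alarm, and $\Delta_k\le\alpha_k<|\theta|_{\min}/2$. In this case the updated vector also satisfies $\|b-\theta\|\le\alpha_k$.*

**Proof.** (a) Put $L=\sum_iL_i$, $S=S(b)$ and $H=H(b)$. The absence of an alarm gives $\|L-I\|\le1/2$, and hence $\|L_{HH}-I\|\le1/2$. Since $\theta\in\mathcal C_{k,i}$ for all $i$, (2) yields
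$$
\|\theta-b\|\le2\|L(\theta-b)\|\le|b|_{\min}/2.
$$
Thus $S\subset S^*$, an inclusion that is trivial when $b=0$. As $L_{HS}=0$, we also have
$$
\|\theta_H\|\le2\|L_{HH}\theta_H\|=2\|(L\theta)_H\|\le2n\epsilon_k<|\theta|_{\min}.
$$
Therefore $\theta_H=0$, and $S=S^*$.

(b) Let $R=\sum_iR_{t_k,i}$. Since $R\succeq nI$ and $\|\hat R-R\|\le n/2$,
$$
R/2\preceq\hat R\preceq3R/2. \tag{5}
$$
It follows that $\|\hat R^{-1}x\|\le2\lambda_{t_k}^{-1/2}\|x\|_{R^{-1}}$ for every $x$. Moreover,
$$
\hat R(\hat\theta-\theta)=\sum_iR_{t_k,i}(\theta_{t_k,i}-\theta)+\xi,\qquad\|\xi\|\le\tfrac n2(1+\|\theta\|).
$$
Using $R^{-1}\preceq P_{t_k,i}\preceq I$, we obtain $\|\hat\theta-\theta\|\le\Delta_k\le\alpha_k$. The threshold in (3) therefore removes exactly the coordinates in $H^*$, and this does not increase the error. ∎

**Lemma 4.** *Suppose that $Z_{k,i}^2\le\rho_{k,i}$ for all $i$ and all large $k$. If there are infinitely many alarms, suppose also that along them $\alpha_k\to0$ and eventually $\Delta_k\le\alpha_k$. Then the output is eventually $H^*$.*

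*If, in addition, some subspaces $V_i$ split $S^*$ and*
$$
\rho_{k,i}\,v^TP_{t_k,i}v=o(\epsilon_k^2)\qquad\text{for all }v\in V_i\text{ and all }i, \tag{6}
$$
*then there are only finitely many alarms.*

**Proof.** The first assertion follows from Lemma 3.

For the second, use (1) to write $e_l=\sum_iv_{l,i}$ with $v_{l,i}\in V_i$, choosing $v_{l,i}\in V_i\cap E_{H^*}$ when $l\in H^*$. Let $L_i^*$ be the matrix whose $l$th row is $v_{l,i}^T$. Then
$$
\sum_iL_i^*=I,\qquad(L_i^*)_{H^*S^*}=0,\qquad(L_i^*\theta)_{H^*}=0.
$$
For large $k$, every $\beta\in\mathcal C_{k,i}$ satisfies $|v^T(\beta-\theta)|\le2(\rho_{k,i}v^TP_{t_k,i}v)^{1/2}$. By (6),
$$
\sup_{\beta\in\mathcal C_{k,i}}\|L_i^*(\beta-\theta)\|=o(\epsilon_k).
$$

Suppose that there are infinitely many alarms. Lemma 3(b) gives $b\to\theta$, with $S(b)=S^*$ eventually. Hence $|b|_{\min}$ stays bounded away from zero, and $L_i^*(\beta-b)\to0$ uniformly on $\mathcal C_{k,i}$. Both inequalities in (2) then hold for $L_i^*$, so $L_i^*\in\mathcal L_{k,i}$ for all large $k$. The projection inequality gives
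$$
\|L_i-L_i^*\|_F^2\le\|W_i-L_i^*\|_F^2-\|W_i-L_i\|_F^2.
$$

Let $X=(\sum_i\|W_i-L_i^*\|_F^2)^{1/2}$, which changes only at alarms. The update (3) is the orthogonal projection of $(\hat L_i)_i$ onto the affine space of tuples with sum $I$. This space contains $(L_i^*)_i$. At every sufficiently late alarm, the new value of $X$ therefore satisfies
$$
X^+\le\sqrt{X^2-\frac1{4n^2}}+\frac{\sqrt n}{k^2}.
$$
The last terms are summable, so $X$ is bounded by some $\bar X>0$. Consequently
$$
X^+\le X-\frac1{8n^2\bar X}+\frac{\sqrt n}{k^2}.
$$
Infinitely many such steps would make $X$ negative, a contradiction. ∎

For the tuning of Theorem 1, Lemma 1 and (4) give $Z_{t,i}^2=O(\log r_{t,i})=o(\rho_{t,i})$ almost surely. Statement 1 follows from Lemma 3(a).

By (5), $\alpha_t$ is bounded above and below by constant multiples of $(\log r_t/\lambda_t)^{1/4}$, while $\Delta_t=O((\log r_t/\lambda_t)^{1/2})$. Lemma 4 gives statement 2. Condition (6) is exactly the definition of $V_i^\epsilon$, and each round uses finitely many bits. This gives statement 3. ∎

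### 4.2 Proof of Theorem 2

We construct a parameter with a different support that looks, to each sensor, like a parameter at which that sensor remains silent. The argument adapts the cut-and-paste method of communication complexity. The use of corner configurations in that subject goes back to Chandra, Furst and Lipton (1983).

Let Assumption 3 hold, and suppose that $S$ is not split. Then $S$ is nonempty and proper, and some nonzero $u\in E_H$ is orthogonal to every $V_i\cap E_H$. Normalize it so that $|u|_{\min}=1$. Since $(V_i\cap E_H)^\perp=V_i^\perp+E_S$, there are vectors $a_i$ such that
$$
a_i\in E_S,\qquad u-a_i\in V_i^\perp. \tag{7}
$$

Let $\Gamma$ be a compact set of vectors with support $S$. Choose a compact neighborhood $\Gamma'$ of $\Gamma$ in $E_S$ that also consists of such vectors, and write $|\Gamma'|$ for its Lebesgue measure in $E_S$.

Fix a protocol. Let $Y_s$ consist of the seed and all observations $y_{k,i}$ with $k\le s$, and let $Q_x^s$ be its law when $\theta=x$. Define
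$$
\tau_s(\eta)=\sup\{d_{\rm TV}(Q_x^s,Q_{x'}^s):x\in\Gamma',\ x'\in\mathbb R^m,\ \|x-x'\|\le\eta\},
$$
$$
A_{s,t}=\{\text{there is no round in }(s,t],\ \text{and }H_{t,1}=H\}.
$$

**Lemma 5.** *For each $p\in(0,1)$ there are a finite set $U\subset\mathbb R^m$ and constants $c,h_0>0$ such that the following hold for $0<h\le h_0$.*

*(a) If $x\in\Gamma'$ and $\zeta\in U$, then $H(x+h\zeta)\ne H$ and $|x+h\zeta|_{\min}\ge h$.*

*(b) For all $s<t$,*
$$
\int_\Gamma\mathbb P_x(A_{s,t})\,dx\le2p|\Gamma'|+c\,\tau_s(ch)+c\sum_{\zeta\in U}\int_{\Gamma'}\mathbb P_{x+h\zeta}(H_{t,1}=H)\,dx. \tag{8}
$$

**Proof.** Take $J$ from Lemma 2, and put
$$
a(z)=\sum_iz_ia_i,\qquad U=\{a(z)+ju:z\in[J]^n,\ j\in[J]\}.
$$
For small $h$, the coordinates of $x+h\zeta$ in $S$ are bounded away from zero. Its component in $E_H$ is $hju$. This proves (a).

For (b), fix a value of $Y_s$. It determines the state of every sensor at the end of time $s$, without reference to the parameter. Continue sensor $i$ from that state under a parameter $x\in\mathbb R^m$, delivering no further messages to it. Let $f_i(x)$ be the probability that this isolated sensor sends nothing in $(s,t]$. For $i=1$, require also that it output $H$ at time $t$.

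Given $Y_s$, the isolated continuations are independent. They agree with the actual run until the first message after time $s$ is sent. Hence
$$
g(x):=\prod_if_i(x)=\mathbb P_x(A_{s,t}\mid Y_s). \tag{9}
$$
Suppose that $x-x'\in V_i^\perp$. By the chain rule and Assumption 3(c), the relative entropy between the continuations of sensor $i$ under $x$ and $x'$ is at most $c_0\|x-x'\|^2/(2\sigma^2)$. Pinsker's inequality gives, uniformly in $s,t$ and $Y_s$,
$$
|f_i(x)-f_i(x')|\le\frac{\sqrt{c_0}}{2\sigma}\|x-x'\|. \tag{10}
$$

Now fix $x\in\Gamma'$, and let $T=\{z\in[J]^n:g(x+ha(z))\ge p\}$. If $|T|<pJ^n$, the average of $g(x+ha(z))$ over $[J]^n$ is at most $2p$.

Otherwise, Lemma 2 provides $z\in[J]^n$ and $j\in[J]$ with $z+je_i\in T$ for every $i$. Put $\zeta=a(z)+ju$. By (7),
$$
\zeta-a(z+je_i)=j(u-a_i)\in V_i^\perp.
$$
Choose $h_0$ so that $h_0J\sqrt{c_0}\max_i\|u-a_i\|\le\sigma p$. Then (10) and $f_i\ge g$ imply
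$$
f_i(x+h\zeta)\ge f_i\big(x+ha(z+je_i)\big)-p/2\ge p/2
$$
for every $i$. Thus $g(x+h\zeta)\ge(p/2)^n$.

Since $g\le1$, in both cases we have
$$
J^{-n}\sum_{z\in[J]^n}g(x+ha(z))\le2p+(2/p)^n\sum_{\zeta\in U}g(x+h\zeta).
$$
Integrate over $Y_s$ with respect to $Q_x^s$. For sufficiently large $c$, every argument $x'$ of $g$ above lies within $ch$ of $x$. By (9), the integral of $g(x')$ differs from $\mathbb P_{x'}(A_{s,t})$ by at most $\tau_s(ch)$.

Finally, integrate over $x\in\Gamma'$. After decreasing $h_0$, we have $\Gamma\subset\Gamma'+ha(z)$ for all $z$. Using $A_{s,t}\subset\{H_{t,1}=H\}$ on the right and enlarging $c$ gives (8). ∎

Now let the protocol be set convergent, and let $G_s$ be the event that there is no round after time $s$. For $x\in\Gamma$,
$$
\mathbb P_x(G_s)\le\mathbb P_x(A_{s,t})+\mathbb P_x(H_{t,1}\ne H).
$$
Fix $s,p,h$ and let $t\to\infty$. By Lemma 5(a), the last integrands in (8) are bounded by error probabilities. Dominated convergence yields
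$$
\int_\Gamma\mathbb P_x(G_s)\,dx\le2p|\Gamma'|+c\,\tau_s(ch).
$$

With respect to the product of the seed law and Lebesgue measure, $Q_x^s$ has density
$$
\prod_{i}\prod_{k<s}\frac1{\sqrt{2\pi}\sigma}\exp\Big(-\frac{(y_{k+1,i}-\varphi_{k,i}^Tx)^2}{2\sigma^2}\Big).
$$
This is continuous in $x$. By Scheffé's lemma, $x\mapsto Q_x^s$ is continuous in total variation, and hence uniformly continuous on compact sets. Thus $\tau_s(ch)\to0$ as $h\to0$.

Letting $h\to0$ and then $p\to0$ shows that $\mathbb P_x(G_s)=0$ for almost every $x\in\Gamma$. Countably many sets $\Gamma$ cover almost all of $E_S$, and $\{N_\infty<\infty\}=\bigcup_sG_s$. The theorem follows. ∎

### 4.3 Proof of Theorem 3

Let $A_t$ be a nondecreasing sequence of positive definite matrices. The inequality $u^TA_tu\le c$ is equivalent to $uu^T\preceq cA_t^{-1}$. Therefore
$$
\{u:\sup_tu^TA_tu<\infty\}=\operatorname{range}\big(\lim_tA_t^{-1}\big). \tag{11}
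$$
Call these vectors the bounded directions of $A_t$. In particular, $\lambda_{\min}(A_t)\to\infty$ exactly when there is no nonzero bounded direction.

Let $P_{\infty,i}=\lim_tP_{t,i}$, so that $V_i=\ker P_{\infty,i}$. By (11),
$$
V_i^\perp=\Big\{u:\sum_t(\varphi_{t,i}^Tu)^2<\infty\Big\}.
$$
Summing over an orthonormal basis of $V_i^\perp$ gives $\sum_t\operatorname{dist}(\varphi_{t,i},V_i)^2<\infty$. Also, $\lambda_t\to\infty$ gives $\bigcap_iV_i^\perp=\{0\}$. Thus Assumption 3 holds, and the supports $\emptyset$ and $[m]$ are split. Theorem 2 proves (a)⇒(d).

Next, $M^S_{t,i}=((P_{t,i})_{HH})^{-1}$ is nondecreasing. Identifying $\mathbb R^H$ with $E_H$, we have $\ker(P_{\infty,i})_{HH}=V_i\cap E_H$. By (11), the bounded directions of $M^S_{t,i}$ form the orthogonal complement of $V_i\cap E_H$ in $E_H$. The bounded directions of $\sum_iM^S_{t,i}$ are those common to all summands. This proves (c)⇔(d).

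To tune the algorithm, take $\rho_{k,i}=k^2$ and $\epsilon_k=\alpha_k=1/k$. Choose increasing $t_k$ such that
$$
\lambda_{t_k}\ge k^5,\qquad v^TP_{t_k,i}v\le k^{-5}\|v\|^2\quad\text{for all }v\in V_i\text{ and all }i.
$$
Since the regressors are deterministic, $\mathbb EZ_{k,i}^2\le m\sigma^2+\|\theta\|^2$. Hence $\sum_kZ_{k,i}^2/k^2<\infty$, and $Z_{k,i}=o(k)$ almost surely. It follows that $\Delta_k=O(k^{-3/2})=o(\alpha_k)$. The left side of (6) is $O(k^{-3})=o(\epsilon_k^2)$.

Lemma 4 now gives set convergence and (d)⇒(b), for every $S$. The implication (b)⇒(a) is immediate. ∎

### 4.4 Proof of Theorem 4

We begin with a counting fact. If an increasing sequence $t_k\to\infty$ satisfies
$$
\log\big(\delta_{t_{k+1}}\sqrt{t_k}\big)=o(\log\log t_k), \tag{12}
$$
then
$$
\#\{k:t_k\le t\}=(1+o(1))\nu(t). \tag{13}
$$
Indeed, put $x_k=\log t_k$. For the first choice of $\delta_t$, (12) gives $x_{k+1}/x_k\to1/(2\gamma)$. For the second, it gives $x_{k+1}-x_k=(2\mu+o(1))\log x_k$. In both cases $\nu(t_{k+1})-\nu(t_k)\to1$, which implies (13).

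Write $\ell(t)=(\log\log t)^2$.

*Upper bound.* Set
$$
\rho_{k,i}=\ell(t_k),\qquad\epsilon_k=\alpha_k=\frac{\ell(t_k)}{\sqrt{t_k}},\qquad t_{k+1}=\min\{t>t_k:\delta_t\le2n\epsilon_k\}.
$$
Choose $t_1$ so large that, for $t\ge t_1$, the sequence $\delta_t$ decreases and $\delta_{2t}>2n\ell(t)/\sqrt t$. Then $t_{k+1}>2t_k$, and
$$
\delta_t>2n\epsilon_k\qquad\text{for }t_k\le t<t_{k+1}. \tag{14}
$$
Since $\delta_t/\delta_{t-1}\to1$, we have $\delta_{t_{k+1}}\sim2n\epsilon_k$. Thus (12) holds, and (13) bounds $N_t$ as claimed.

Every $x$ can be written as $\sum_iv_i$ with $v_i\in V_i$. With $R=\sum_iR_{t,i}$, this gives $\|x\|_{R^{-1}}\le\sum_i\|v_i\|_{P_{t,i}}=O(t^{-1/2})$. Hence $1/\lambda_t=O(1/t)$.

The last term in (4) is the norm of a centered Gaussian vector with covariance at most $\sigma^2I$. Uniformly for $\|\theta\|\le B$, there are therefore constants $c_1,c_2>0$ such that
$$
\mathbb P_\theta\big(Z_{k,i}^2>\rho_{k,i}\text{ for some }i\big)\le c_1e^{-c_2\ell(t_k)}.
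$$
These bounds are summable because $t_k\ge2^k$. Outside this event, $\Delta_k=O(\sqrt{\ell(t_k)/t_k})\le\alpha_k$ for all $k\ge k_0(B)$.

Lemma 3 and (14) now give resolution $\delta_t$, whether or not an alarm occurs at $t_k$. Condition (6) holds because $\ell(t_k)/t_k=o(\epsilon_k^2)$. The Borel–Cantelli lemma and Lemma 4 give the remaining assertions of statement 1.

*Lower bound.* Starting from a large $s_1$, define
$$
s_{k+1}=\min\Big\{t>s_k:\delta_t\le\frac1{\ell(s_k)\sqrt{s_k}}\Big\}.
$$
This sequence also satisfies (12). Apply Lemma 5 with $s=s_k$, $t=s_{k+1}$ and $h=\delta_t$.

The regressors are bounded, so Pinsker's inequality gives $\tau_s(ch)=O(h\sqrt s)\to0$ for fixed $p$. By Lemma 5(a) and the resolution requirement, the last term of (8) also tends to zero. Since $p$ is arbitrary, $\int_\Gamma\mathbb P_x(A_{s_k,s_{k+1}})\,dx\to0$. The error probability tends to zero uniformly on $\Gamma$ as well, so
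$$
\int_\Gamma\mathbb P_x\big(\text{no round in }(s_k,s_{k+1}]\big)\,dx\longrightarrow0.
$$

The integrands are bounded by one, and the sets $\Gamma$ exhaust almost all of $E_S$. Their integrals against any probability density on $E_S$ therefore tend to zero.

By (13), the number of these intervals contained in $(0,t]$ is $(1+o(1))\nu(t)$. The expected number containing no round is thus $o(\nu(t))$. Markov's inequality proves statement 2. ∎

## 5. Examples

**Example 1 (the network of Gan and Liu).** In the simulation of Gan and Liu (2022), each sensor's regressors lie on one coordinate axis and almost surely grow geometrically. Every axis is observed by some sensor. With $\epsilon_t=1/t$, the subspaces $V_i^\epsilon$ are these axes, and they split every support. By Theorem 1, that network can identify $H^*$ with finitely many bits for every $\theta$.

**Example 2 (a sharp sparsity threshold).** Draw $V_1,\dots,V_n$ independently and uniformly among the subspaces of dimensions $q_1,\dots,q_n$, where $\sum_iq_i\ge m$. Let sensor $i$ cycle through an orthonormal basis of $V_i$, with Gaussian noise.

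For $|S|=d$, the space $V_i\cap E_H$ almost surely has dimension $\max\{q_i-d,0\}$. By rotational invariance it is uniformly distributed in $E_H$, and these intersections are independent. Hence, almost surely, the split supports are exactly those for which
$$
\sum_{i=1}^n\max\{q_i-d,0\}\ge m-d.
$$

For instance, take $m=100$, $n=10$ and $q_i=20$. No $V_i$ contains a coordinate vector, so no sensor can estimate any coordinate alone. Nevertheless, for $d\le11$, finitely many bits suffice to identify $H^*$. By Remark 2, every sensor then estimates all of $\theta$ consistently. For $12\le d\le99$, every set convergent protocol communicates forever at almost every parameter with $d$ nonzero elements.

**Example 3 (the exceptional set in Theorem 2).** Let $m=2$, $n=3$ and $\varphi_{t,i}=(1,i)^T$, with Gaussian noise. The support $S=\{1\}$ is not split.

Keleti (1998) constructed a compact set $K\subset\mathbb R$ of Hausdorff dimension one that meets each of its nontrivial translates in at most one point. In particular, it contains no nonconstant three-term arithmetic progression. Translate it so that $0\notin K$.

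Let a sensor raise an alarm when the mean of its first $t$ observations is farther than $t^{-1/4}$ from $K$. At times without an alarm, all sensors output $\{2\}$. At other times they pool their statistics and threshold as in Theorem 1.

If $\theta\in K\times\{0\}$, the alarms almost surely stop and the output is correct. Otherwise, at least one of the three numbers $\theta(1)+i\theta(2)$ lies outside $K$. Alarms then occur at all large times, and the output is again eventually correct.

This protocol is set convergent and falls silent on a subset of $E_S$ of full Hausdorff dimension. Thus "almost every" cannot be replaced by "every" in Theorem 2.

## 6. Concluding remarks

Finite-time set convergence can be accompanied by finite total communication when the equations $\theta_H=0$ can be divided among the sensors. For deterministic regressors with Gaussian noise, we proved that this condition is exact and expressed it through local Schur complements. Under persistent excitation, we also determined the optimal number of rounds when it fails.

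For feedback systems satisfying Assumption 3 and $\log r_t=o(\lambda_t)$, Theorems 1 and 2 match whenever $V_i^\epsilon=V_i$. We have not obtained an exact criterion for random regressors with weaker local excitation, or for physically coupled sensors that can signal through the plant. These cases, and the effect of a known upper bound on the sparsity, remain for future work.
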